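\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A short proof that radio resource allocation in one OFDMA cell is strongly NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper concerns the assignment of subcarriers and transmission formats to
the users of an OFDMA downlink, so that all rate requests are met with minimum
total power. Detti, Moretti and Abrardo showed that this problem is strongly
NP-hard with one cell and two formats, $1$ and a suitable $\bar q$. We give a
short proof, directly from 3-dimensional matching. Every triple becomes a user,
the channel gains take two constant values, and correctness is checked one user
at a time. The proof works for any fixed $\bar q\ge 4$. A variant extends the
theorem to every fixed $\bar q\ge 2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

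An orthogonal frequency-division multiple access (OFDMA) base station divides
its subcarriers among the users and selects a transmission format on each of
them. A higher format carries more bits, but its power grows faster than its
rate. Users therefore save power by spreading their traffic over many
subcarriers, and in doing so they compete with each other. Many algorithms have
been proposed for resolving this competition at low total power, see for example
\cite{Wong}. Detti, Moretti and Abrardo \cite{DMA}, who call the problem RRAP,
showed by reduction from a machine scheduling problem that it is strongly
NP-hard with one cell and formats $\{1,\bar q\}$, where $\bar q$ is chosen in
the reduction. Liu and Dai \cite[Remark 2]{LD} proposed another proof, for
$\bar q=2$. Further hardness results are reported in \cite{BDA} for discrete
formats, and in \cite{Liu,Yuan} for continuous rates.

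In this paper, the theorem of \cite{DMA} is derived from a single observation.
Suppose that a user needs four units of rate and has just four good subcarriers.
Then either it receives all four, or it must pay for the high format or for a
bad subcarrier. Saving power thus amounts to packing disjoint sets. The only
external result we use is the NP-completeness of 3-dimensional matching.

The closest precedent for this observation is in Yuan et al.\ \cite{Yuan}, where
a user representing a literal takes either one strong channel or three weak
ones. Encoding a packing problem by agents who want all of a set or none of it
is also standard in combinatorial auctions \cite{LOS}. Our extension to all
$\bar q\ge2$ borrows the dummy jobs of Lenstra, Shmoys and Tardos \cite{LST}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:comp} contains the
proof, its extension, and a comparison with the earlier arguments.
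Section~\ref{sec:conc} sums up.

\section{System model and problem definition}\label{sec:model}

We need the model of \cite{DMA} only when the number of cells is $c=1$. There
are a set $N$ of $n$ users, a set $M$ of subcarriers, and a set $Q$ of positive
integers, the formats. User $i$ requests $r_i$ units of rate. One unit is
$B\eta_0$, where $B$ is the subcarrier bandwidth and $\eta_0>0$ is a fixed
spectral efficiency. A subcarrier used with format $q$ carries $q$ units.

An \emph{allocation} gives each subcarrier to at most one user and selects a
format for each subcarrier given. It is \emph{feasible} if, for each user $i$,
the formats on its subcarriers add up to at least $r_i$. With one cell there is
no interference, so serving user $i$ on subcarrier $j$ with format $q$ takes
power
\[
p_{ijq}=(2^{q\eta_0}-1)\,\frac{BN_0}{G_i(j)},
\]
where $G_i(j)>0$ is the channel gain and $BN_0$ is the noise power. RRAP asks
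for a feasible allocation of least total power. Its decision form has a
threshold $\alpha$ as a further input.

\smallskip\noindent
\textbf{Question:} Does some feasible allocation have total power at most
$\alpha$?
\smallskip

Let $Q=\{1,\bar q\}$ with $\bar q\ge2$. We describe the gains through the
\emph{weights} $w_{ij}=p_{ij1}$, which can be given any positive values by
choosing $G_i(j)$. Format $1$ costs $w_{ij}$ and format $\bar q$ costs
$s\,w_{ij}$, where
\begin{equation}\label{eq:s}
s=\frac{2^{\bar q\eta_0}-1}{2^{\eta_0}-1}
 =1+2^{\eta_0}+\dots+2^{(\bar q-1)\eta_0}>\bar q .
\end{equation}
A user \emph{pays} the total power spent on its subcarriers. The reader may keep
in mind the case $\eta_0=1$, $\bar q=4$, in which $s=15$.

\section{Problem complexity}\label{sec:comp}

We begin with the theorem of \cite{DMA}, with explicit values for $\bar q$.

\begin{theorem}\label{thm:main}
RRAP restricted to $c=1$ and $Q=\{1,\bar q\}$ is strongly NP-hard. One may take
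any fixed $\bar q\ge4$ and any fixed $\eta_0>0$.
\end{theorem}

\begin{proof}
We reduce from 3-dimensional matching, which is NP-complete \cite{Karp}. Its
input consists of disjoint sets $X,Y,Z$ of $k\ge1$ points each, and a family $T$
of $n$ triples, each with one point from each set. The question is whether $T$
contains a \emph{matching}, that is, $k$ pairwise disjoint triples.

The users are the triples, and each requests rate $4$. The subcarriers are the
points, together with one new subcarrier $a_t$ for each $t\in T$. Put
$A_t=t\cup\{a_t\}$ and
\[
w_{tj}=\begin{cases}1&\text{if } j\in A_t,\\
\lceil s\rceil&\text{otherwise,}\end{cases}
\qquad\qquad \alpha=4k+s(n-k).
\]
The construction takes polynomial time, the weights are constants, and
$\alpha=O(n)$.

Suppose that $T$ contains a matching. Each triple $t$ of the matching takes the
four subcarriers of $A_t$ with format $1$ and pays $4$. Every other triple $t$
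takes $a_t$ with format $\bar q$ and pays $s$. This allocation is feasible and
has total power $\alpha$.

Conversely, take a feasible allocation of total power at most $\alpha$, and let
$h$ be the number of users who pay less than $s$. Such a user $t$ uses neither
format $\bar q$ nor a subcarrier outside $A_t$. To reach rate $4$ it must hold
all of $A_t$, and it pays $4$. As no subcarrier is shared, these $h$ triples are
pairwise disjoint. Moreover,
\[
4h+s(n-h)\le\alpha=4k+s(n-k).
\]
Since $s>4$ by \eqref{eq:s}, we get $h\ge k$, so $T$ contains a matching.\qed
\end{proof}

\subsection{Extension to every value of $\bar q$}

Theorem~\ref{thm:main} already gives the result of \cite{DMA}, where the
reduction is free to choose $\bar q$. To cover $\bar q=2$ and $\bar q=3$ as
well, we replace the subcarriers $a_t$ by shared spares, which play the part of
the dummy jobs in \cite{LST}.

\begin{theorem}\label{thm:all}
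For every fixed $\bar q\ge2$ and $\eta_0>0$, RRAP restricted to $c=1$ and
$Q=\{1,\bar q\}$ is strongly NP-hard, even if every user requests rate $2$.
\end{theorem}

\begin{proof}
Take $X,Y,Z,T$ as before, and let $d(x)$ be the number of triples containing
$x\in X$. We may assume that $d(x)\ge1$ for all $x$, since otherwise there is no
matching. By \eqref{eq:s} we have $s>2$. Fix an integer $L\ge s/(s-2)$ and put
$\varepsilon=1/(Ln)$.

The users are the triples, and each requests rate $2$. The subcarriers are the
points of $Y\cup Z$ and, for each $x\in X$, a set of $d(x)-1$ \emph{spares of
$x$}. User $\{x,y,z\}$ has weight $\varepsilon$ on the spares of $x$, weight $1$
on $y$ and $z$, and weight $\lceil s\rceil$ elsewhere. The threshold is
\[
\alpha=2k+(n-k)s\varepsilon<2k+(s-2).
\]
Measured in units of $\varepsilon$, the weights are integers of size $O(n)$ and
the threshold is $O(n^2)$.

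Suppose that $T$ contains a matching. Each of its triples takes its own $y$ and
$z$ with format $1$. For each $x$, the other $d(x)-1$ triples containing $x$
take one spare of $x$ each, with format $\bar q$. This allocation is feasible
and has total power $\alpha$.

Conversely, take a feasible allocation of total power at most $\alpha$. For each
$x$, some triple $t_x=\{x,y,z\}$ holds no spare of $x$, because there are too
few of them. Either $t_x$ holds exactly $y$ and $z$, both with format $1$, and
pays $2$, or it pays at least $s$. If the second case occurred for some $x$, the
total power would be at least $2(k-1)+s>\alpha$. So every $t_x$ holds its own
$y$ and $z$, and the $k$ triples $t_x$ form a matching.\qed
\end{proof}

\begin{remark}
When $s$ is rational, for instance when $\eta_0=1$, all weights and thresholds
above become polynomially bounded integers after a common scaling. When $s$ is
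irrational, $\alpha$ is a real threshold, as allowed in \cite{DMA}, but the
hardness of finding an optimal allocation does not rest on real arithmetic.
Indeed, a common scaling of the gains preserves the optimal allocations, so we
may use the rational gains $1/w_{ij}$. If a matching exists, the proofs show
that one can be read off from any optimal allocation: take the users $t$ holding
all of $A_t$ in Theorem~\ref{thm:main}, and the users $t_x$ in
Theorem~\ref{thm:all}.
\end{remark}

\subsection{Comparison with earlier proofs}

The proof in \cite{DMA} quotes the hardness of scheduling jobs of lengths $1$
and $2$ on eligible machines with makespan $2$. It pads the instance until all
machine capacity is needed, calibrates two types of subcarriers and the format
$\bar q$ against the threshold, and then forces the formats by a global count of
the rates. The proof of Theorem~\ref{thm:main} needs none of these steps. All
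good subcarriers have the same gain, and the subcarriers of a user who pays less
than $s$ are determined by looking at that user alone.

Liu and Dai \cite[Lemma 3.1 and Remark 2]{LD} also start from 3-dimensional
matching, but their users are the points of $X$ and their subcarriers are the
points of $Y\cup Z$. They use three noise levels, two gains, a counting argument
and a case analysis. Their construction, as given in the arXiv version, also
appears to need repair. A gain belongs to a single user--subcarrier pair, so
their rule (11), applied as in their worked example, records only which pairs
$xy$ and $xz$ lie in a triple. These pairs do not determine the answer. The four
triples of $\{0,1\}^3$ with even sum contain the same pairs as all eight
triples, yet only the larger family has a matching. Taking the triples as users
avoids this difficulty.

The proofs in \cite{Liu,Yuan} concern continuous rates. That of \cite{Yuan}
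starts from 3-SAT with bounded occurrences and uses two kinds of users, three
kinds of channels and five lemmas. That of \cite{Liu} imposes a power cap on
each subcarrier and turns the numbers of a 3-partition instance into subcarrier
rates, so it does not give the result for two formats. We know \cite{BDA} only
from its abstract and make no comparison with its proofs.

\section{Conclusions}\label{sec:conc}

We have given a short direct proof that RRAP is strongly NP-hard with one cell
and two formats. The problem is already hard when $Q=\{1,4\}$, all users request
rate $4$, the gains take two values, and each user has four good subcarriers.
With a third gain value, hardness holds for every format set $\{1,\bar q\}$ with
$\bar q\ge2$.

\begin{thebibliography}{9}

\bibitem{BDA}
Belleschi, M., Detti, P., Abrardo, A.: Complexity analysis and heuristic
algorithms for radio resource allocation in OFDMA networks. In: Proc.\ 18th
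International Conference on Telecommunications, pp.\ 101--106 (2011)

\bibitem{DMA}
Detti, P., Moretti, M., Abrardo, A.: Radio resource allocation in OFDMA
multi-cell networks. arXiv:1007.2316 (2010)

\bibitem{Karp}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of
Computer Computations, pp.\ 85--103. Plenum Press (1972)

\bibitem{LOS}
Lehmann, D., O'Callaghan, L.I., Shoham, Y.: Truth revelation in approximately
efficient combinatorial auctions. J.\ ACM 49(5), 577--602 (2002)

\bibitem{LST}
Lenstra, J.K., Shmoys, D.B., Tardos, \'E.: Approximation algorithms for
scheduling unrelated parallel machines. Math.\ Program.\ 46, 259--271 (1990)

\bibitem{Liu}
Liu, Y.-F.: Complexity analysis of joint subcarrier and power allocation for the
cellular downlink OFDMA system. arXiv:1408.5710 (2014)

\bibitem{LD}
Liu, Y.-F., Dai, Y.-H.: On the complexity of joint subcarrier and power
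allocation for multi-user OFDMA systems. IEEE Trans.\ Signal Process.\ 62(3),
583--596 (2014). arXiv:1212.5024

\bibitem{Wong}
Wong, C.Y., Cheng, R.S., Letaief, K.B., Murch, R.D.: Multiuser OFDM with
adaptive subcarrier, bit, and power allocation. IEEE J.\ Sel.\ Areas Commun.\
17(10), 1747--1758 (1999)

\bibitem{Yuan}
Yuan, D., Joung, J., Ho, C.K., Sun, S.: On tractability aspects of optimal
resource allocation in OFDMA systems. IEEE Trans.\ Veh.\ Technol.\ 62(2),
863--873 (2013). arXiv:1112.2372

\end{thebibliography}

\end{document}
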